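# The Price of Knowing the Heterogeneity: Minimax Estimation of Γ in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for federated learning often measure heterogeneity by $\Gamma=F^*-\sum_i p_iF_i^*$. The ALI-DPFL algorithm of Ling et al. needs this number to choose its local iterations, and it is supplied by hand. We ask how accurately the clients can learn $\Gamma$ under sample-level differential privacy without a trusted server.

With $N$ clients, $n$ records each, dimension $d$ and Rényi budget $\rho$, put $\nu=1/(n\sqrt{N\rho})$. For regularized convex losses with $s\ge2$ bounded derivatives, we prove that the minimax error is of order $\min\{1,\nu+(d\nu^2)^{s/2}\}$, with no logarithmic gap. Thus, under ordinary smoothness, this one number has the same dimension cost as the whole model. Under higher smoothness, it can be estimated with an error far below the excess loss of any privately trained model. In every dimension, one round brackets $\Gamma$ within the condition number, up to an additive $O(\nu)$, and this factor is optimal up to a constant. For generalized linear losses the minimax error is $\Theta(\nu)$.

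## I. Introduction

In differentially private federated learning (DPFL), clients take several noisy gradient steps between aggregations. The best number of steps depends on how much their objectives disagree. Ling, Fu, Wang, Liu and Chen [1] derive a rule for this number $\tau^*$, in which $(\tau^*)^2$ is an increasing affine function of the heterogeneity $\Gamma$ of Li et al. [2]. Their experiments set $\Gamma$ to 0, 1, 5 or 10 according to how the data were partitioned. In a deployment, $\Gamma$ is a function of the private data and must be estimated.

This looks like an easy task. One record changes $\Gamma$ by $O(1/(Nn))$, so a trusted curator can release it accurately in any dimension. Without a curator, each client can still release its own optimal value $F_i^*$. However, nobody holds the global optimal value $F^*$. The obvious remedy is to train a private model and evaluate it, which incurs the dimension-dependent error of training.

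*Is it cheaper to learn $\Gamma$ than to learn the model?* Our contributions are as follows.

1. We determine the minimax error for every integer order of smoothness $s\ge 2$ (Theorem 1). The answer is no for $s=2$, the smoothness assumed in [1], and yes for $s\ge3$. The lower bound allows arbitrary messages, any number of rounds, and approximate privacy.
2. We give an algorithm that attains this error in logarithmically many rounds. It trains at $s$ noise levels and extrapolates the losses to noise level zero.
3. We find the best approximation factor available independently of the dimension (Theorem 2). We also remove the dimension entirely for generalized linear losses (Theorem 3).

Section II discusses earlier work and Section III fixes the model. Section IV presents the minimax rate and the algorithm, Section V gives the dimension-free results, and Section VI concludes. The remaining proofs are in the Appendix.

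## II. Related Work

### A. DPFL without a trusted server

Lowy and Razaviyayn [3] and Gao et al. [4] establish optimal rates for convex *training* in this model. Cai, Chakraborty and Vuursteen [5] prove federated lower bounds through the trace of the Fisher information, and our Lemma 2 adapts that argument. McGregor et al. [6] show that a scalar of low sensitivity can be hard for two private parties. A lower bound for finding a minimizer does not imply one for its value, as Theorem 3 illustrates. We know of no earlier minimax rate for $\Gamma$ or $F^*$ in this model.

### B. Estimation of functionals

The closest result is that of Koltchinskii and Zhilova [7]. From one observation of $\mathcal N(\theta,\nu^2I_d)$, they estimate a *known* $s$-smooth functional of $\theta$ at the optimal rate $\nu+(d\nu^2)^{s/2}$. Our rate has the same form, and our lower bound likewise uses separated bumps.

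Neither of their bounds transfers directly. Here the functional is itself private, and a protocol chooses interactively what to release. A single client could release a known Lipschitz functional of its mean at no cost in dimension. Locally private functional estimation [8], [9] concerns known functionals of one sampling distribution.

Extrapolation in the noise level is the idea of SIMEX [10]. Our dimension-free protocols use private random projections [11] and the insensitivity of linear predictions to isotropic noise [12].

### C. Information bounds

Our hard instance resembles the asymmetric membership problems of communication complexity [13]. To use it, we must bound what a private protocol reveals about strongly correlated records. Approximate privacy bounds max-information for independent records, but not for general correlated ones [14]. Lemma 3 provides such a bound for equicorrelated Gaussian records, independently of their length. Its mixing step is related to dimension-free estimates for the Gibbs sampler [15].

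## III. Preliminaries

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ n,\ d$ | Number of clients (even), records per client, dimension |
| $F_i,\ F$ | Local and global objectives |
| $w_i^*,\ w^*$ | Their minimizers, with values $F_i^*,\ F^*$ |
| $s,\ \kappa$ | Order and constant of smoothness |
| $\rho,\ \delta$ | Privacy parameters, with $n^{-2}\le\rho\le1$ |
| $\nu$ | $1/(n\sqrt{N\rho})$ |
| $\Pi$ | Transcript |

### A. Federated learning and heterogeneity

We identify a record with its loss function $\ell_{ik}:\mathbb R^d\to\mathbb R$ and set
$$F_i(w)=\frac{\|w\|^2}{2}+\frac1n\sum_{k=1}^n\ell_{ik}(w),\qquad F=\frac1N\sum_iF_i,\qquad \Gamma=F^*-\frac1N\sum_iF_i^*.$$

**Assumption 1.** Every loss is convex and 1-Lipschitz, and vanishes at 0.

Adding constants to losses does not change $\Gamma$. For Lipschitz constant $C$ and regularizer $\mu\|w\|^2/2$, rescaling multiplies all errors by $C^2/\mu$.

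All minimizers lie in the unit ball, and $0\le\Gamma\le1/2$. Replacing a record changes $F_i$ by a $(2/n)$-Lipschitz function vanishing at 0. It therefore changes each of $\nabla F_i(w)$, $w_i^*$ and $F_i^*$ by at most $2/n$, and $F_i(w)$ by at most $2\|w\|/n$. For every $w$,
$$\frac1N\sum_i\big(F_i(w)-F_i^*\big)=\Gamma+F(w)-F^*. \tag{1}$$

### B. Private protocols

A protocol has finitely many rounds. In each, the server speaks and then every client replies, using its data, its own independent coins and the earlier messages. The transcript $\Pi$ contains all messages and the server's coins, and determines the output.

We use the standard *rectangle property*. Parties with independent inputs and coins remain independent given any prefix of $\Pi$, and a message changes only the conditional law of its sender.

Write $D_2(P\|Q)=\log\int(dP/dQ)^2\,dQ$.

**Definition 1.** A protocol is *$(\rho,\delta)$-private* if, whenever $P,Q$ are its transcript laws on datasets differing in one record, some law $\tilde P$ satisfies $\mathrm{TV}(P,\tilde P)\le\delta$ and $D_2(\tilde P\|Q)\le\rho$.

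This weak requirement makes the lower bounds widely applicable. Rényi privacy [16] of any order at least 2 and budget $\rho$ implies it with $\delta=0$. So does $(\epsilon,\delta)$-DP, with $\rho=\epsilon^2$. To see this, clip $dP/dQ$ to $[e^{-\epsilon},e^\epsilon]$ and restore the total mass by moving toward $Q$. This changes $P$ by at most $\delta$ and gives $e^{D_2}\le2\cosh\epsilon-1\le e^{\epsilon^2}$.

Cauchy–Schwarz gives, for every bounded $g$,
$$\mathbb E_Pg\le\mathbb E_Qg+\sqrt{(e^\rho-1)\,\mathbb E_Qg^2}+\delta(\sup g-\inf g). \tag{2}$$

Adding $\mathcal N(0,\sigma^2I)$ to a query of sensitivity $\Delta$ costs $\Delta^2/\sigma^2$ in $D_2$. These costs add under adaptive composition [16].

## IV. The Noise Extrapolation Algorithm

### A. Motivation: minimax analysis

**Assumption 2.** For an integer $s\ge2$ and some $\kappa\ge1$, the derivatives $D^j\ell$, $1\le j\le s-1$, of every loss are $\kappa$-Lipschitz in operator norm.

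For $s=2$, each $F_i$ is then smooth and strongly convex, with condition number at most $1+\kappa$. The next assumption is used only for lower bounds.

**Assumption 3.** For a sufficiently large absolute constant $c_0$,
$$Nn\ge c_0,\qquad d\ge c_0\log(Nn),\qquad \delta\le\frac1{c_0(Nn)^2}.$$

**Theorem 1.** *Under Assumption 3,*
$$\inf_{\text{protocols}}\ \sup_{\text{datasets}}\ \mathbb E|\hat\Gamma-\Gamma|\ \asymp\ \min\Big\{1,\ \nu+(d\nu^2)^{s/2}\Big\},$$
*where the protocols are $(\rho,\delta)$-private and the datasets satisfy Assumptions 1 and 2. The constants depend only on $s$ and $\kappa$. The upper bound is attained with $\delta=0$ in $O(\kappa\log(2/\nu))$ rounds.*

*For $s=2$, with no restriction on rounds, the constants are absolute, and the same rate holds without Assumption 2.*

*Proof sketch.* By (1), evaluating a private model overestimates $\Gamma$ by the model's excess loss. This excess fluctuates by only $O(\nu)$. Its mean is close to a polynomial in the noise level, so extrapolation removes most of it.

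For the lower bound, half of the clients determine the location of $w^*$. The other half hold losses with exponentially many small bumps. The first half cannot privately describe the location accurately enough, and the second half cannot describe enough bumps. No protocol can then tell whether $w^*$ lies on a bump. Appendices A and B give the full proof.

For comparison, the optimal training error $\mathbb EF(\hat w)-F^*$ is of order $\min\{1,d\nu^2\}$ for every $s$ (cf. [3]; Appendices A and B also verify this under Definition 1). At $d=\nu^{-3/2}$, training has error of order $\nu^{1/2}$. The error for $\Gamma$ is of order $\nu^{1/2}$, $\nu^{3/4}$ and $\nu$ for $s=2,3,4$, respectively.

### B. Overview

The clients run $s$ copies of noisy gradient descent in parallel, with noise multiplied by $1,\dots,s$. The noise decreases geometrically in time, so the privacy cost does not grow with the number of steps. Each client then reports one signed combination of its $s$ local excess losses.

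### C. The algorithm

Set
$$\eta=\frac1{1+\kappa},\qquad q=1-\eta,\qquad \omega=q^{-1/(2s)},\qquad T=\Big\lceil\frac{\log(1/\nu)}{\log(1/q)}\Big\rceil,$$
$$\sigma_t=\frac{2\nu\,\omega^{(T-t)/2}}{\sqrt{1-1/\omega}},\qquad \gamma_k=(-1)^{k+1}\binom sk .$$
Note that $\sum_{k=1}^s\gamma_k=1$.

**Algorithm 1: Noise extrapolation**

1. If $d\nu^2>1$, output 0. Otherwise set $w_0^k=0$ for $k=1,\dots,s$.
2. For $t=1,\dots,T$ and each $k$, client $i$ sends
$$w_{t-1}^k-\eta\nabla F_i(w_{t-1}^k)+\mathcal N(0,Nk^2\sigma_t^2I_d).$$
The server broadcasts the average $w_t^k$.
3. With $S=1+\sum_k|\gamma_k|\,\|w_T^k\|$, client $i$ sends
$$\sum_k\gamma_kF_i(w_T^k)-F_i^*+\mathcal N\big(0,8S^2/(n^2\rho)\big).$$
4. The server outputs the average $\hat\Gamma$ of these numbers.

### D. Privacy analysis

Each message in step 2 has sensitivity $2\eta/n\le1/n$. A client's total cost in that step is at most
$$\sum_{k,t}\frac1{n^2Nk^2\sigma_t^2}=\frac{\rho(1-1/\omega)}4\sum_kk^{-2}\sum_t\omega^{-(T-t)}\le\frac\rho2 .$$
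In step 3, $S$ is public and the sensitivity is $2S/n$, so the cost is $\rho/2$. Hence Algorithm 1 is $(\rho,0)$-private.

The same calculation bounds the Rényi divergence of every order $\alpha>1$ by $\alpha\rho/2$. For $\epsilon\le1$ and $\delta\le1/e$, the algorithm is therefore $(\epsilon,\delta)$-DP when $\rho=\epsilon^2/(4\log(1/\delta))$. Theorem 1 thus also determines the $(\epsilon,\delta)$-DP rate, up to a factor $O(\sqrt{\log(1/\delta)})$ in $\nu$.

## V. Dimension-Free Guarantees

When $d\nu^2\ge1$, Theorem 1 rules out small additive error for every fixed $s$. Two weaker goals remain achievable.

### A. Multiplicative approximation

Let $\bar w=\frac1N\sum_iw_i^*$ and $V=\frac1{2N}\sum_i\|w_i^*-\bar w\|^2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $s=2$.*

*(a) We have $V\le\Gamma\le(1+\kappa)V$. In every dimension, a one-round $(\rho,0)$-private protocol achieves $\mathbb E|\hat V-V|=O(\nu)$, with an absolute constant.*

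*(b) Suppose that Assumption 3 holds, $d\nu^2\ge c_0$, and $n\ge\kappa>6400$. No $(\rho,\delta)$-private protocol distinguishes $\Gamma\le\kappa^{-2}$ from $\Gamma\ge(6400\kappa)^{-1}$ with success probability $2/3$ on all such datasets.*

The thresholds in (b) do not depend on $\nu$. Hence any bracket for $\Gamma$ whose additive error vanishes with $\nu$, uniformly in $d$, has ratio $\Omega(\kappa)$. On the positive side, using $\sqrt{1+\kappa}\,V$ in the rule of [1] gives $\tau^*$ within a factor $(1+\kappa)^{1/4}$.

### B. Generalized linear losses

**Theorem 3.** *Suppose every loss has the form $\phi(\langle x,w\rangle)$, where $\|x\|\le1$, $\phi$ is convex and 1-Lipschitz, $\phi(0)=0$, and $\phi'$ is $\kappa$-Lipschitz. Both $x$ and $\phi$ may depend on the record. In every dimension, a $(\rho,0)$-private protocol estimates $\Gamma$ with expected error $O_\kappa(\nu)$. Under Assumption 3, error $\Omega(\nu)$ is necessary.*

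This covers regularized logistic regression. Table II collects the rates.

**Table II. Minimax errors, each capped at a constant**

| Losses | Training | Estimating $\Gamma$ |
|---|---|---|
| Lipschitz, or smooth with $s=2$ | $d\nu^2$ | $\nu+d\nu^2$ |
| Smooth of order $s$ | $d\nu^2$ | $\nu+(d\nu^2)^{s/2}$ |
| Smooth generalized linear | $d\nu^2$ | $\nu$ |

## VI. Conclusion

Under smoothness and strong convexity alone, the heterogeneity parameter used to tune private training is as hard to estimate as the model is to train. Higher derivatives, linear structure, or tolerance of a condition-number factor each make it cheaper, and we have matching bounds in all three cases.

The results are worst-case and theoretical. Our hard records have descriptions exponentially long in $d$. We leave open the rates for other structured losses and the optimal dependence on $\kappa$ when $s\ge3$.

## Appendix

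### A. Proof of Theorem 1: upper bound

Assume $d\nu^2\le1$, since otherwise the output 0 suffices. In parts 1 and 2, constants depend on $s$ and $\kappa$.

#### 1) Bias

Let $\Phi(w)=w-\eta\nabla F(w)$ and $\xi_t=\sigma_tZ_t$, with independent standard Gaussian vectors $Z_t$. For $\lambda\in[0,s]$, define
$$w_0(\lambda)=0,\qquad w_t(\lambda)=\Phi(w_{t-1}(\lambda))+\lambda\xi_t,\qquad \psi(\lambda)=F(w_T(\lambda))-F^*.$$
The excess loss of run $k$ has the law of $\psi(k)$. Put $\zeta=\max_t\omega^{-(T-t)}\|\xi_t\|$. Bounding the maximum of the $s$-th powers by their sum gives
$$\mathbb E\zeta^s\lesssim(d\nu^2)^{s/2}. \tag{3}$$

Fix the noise. In proving (5) below we may assume that $F$ is infinitely differentiable, by mollification. We have $\|D\Phi\|\le q$ and $\|D^j\Phi\|\le1$ for $2\le j\le s-1$. We claim that the derivatives in $\lambda$ satisfy
$$\|w_t^{(j)}(\lambda)\|\lesssim(\zeta\omega^{T-t})^j,\qquad 1\le j\le s-1. \tag{4}$$

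By the chain rule, $w_t^{(j)}$ equals $D\Phi\,w_{t-1}^{(j)}$ plus a remainder. For $j=1$ the remainder is $\xi_t$. For $j\ge2$ it is a sum of bounded multilinear forms in lower derivatives of $w_{t-1}$, whose orders total $j$. By induction on $j$, it is $O((\zeta\omega^{T-t})^j)$. The ratio $b_t$ of the two sides of (4) therefore obeys $b_t\le q\omega^jb_{t-1}+O(1)$. Since $b_0=0$ and $q\omega^j\le\sqrt q<1$, (4) follows.

In particular, $\|\nabla F(w_T(\lambda))\|\lesssim\|w_T(\lambda)-w^*\|\lesssim q^T+\zeta$. Now write
$$\psi^{(s-1)}=\langle\nabla F(w_T),w_T^{(s-1)}\rangle+Q.$$
The first term is $O((q^T+\zeta)\zeta^{s-1})$. Every term of $Q$ contains a derivative of $F$ of order between 2 and $s-1$, and derivatives of $w_T$ of order at most $s-2$. Thus (4) gives $|Q'|\lesssim\zeta^s$.

The $s$-th finite difference of $\psi$ is a difference of two averages of $\psi^{(s-1)}$ over $[0,s]$. Consequently,
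$$\Big|\sum_{k=1}^s\gamma_k\psi(k)-\psi(0)\Big|\lesssim\zeta^s+q^T\zeta^{s-1}. \tag{5}$$
Also $\psi(0)\lesssim q^{2T}$ and $q^T\le\nu$. By (1), (3) and (5),
$$|\mathbb E\hat\Gamma-\Gamma|\lesssim\nu+(d\nu^2)^{s/2}.$$

#### 2) Variance

As a function of $(Z_1,\dots,Z_T)$, $\psi(k)$ has squared gradient norm at most
$$\|\nabla F(w_T(k))\|^2\,k^2\sum_tq^{2(T-t)}\sigma_t^2\lesssim(q^T+\zeta)^2\nu^2 .$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\psi(k)\lesssim\nu^2$. The averaged noise of step 3 has variance $8\nu^2\,\mathbb ES^2\lesssim\nu^2$. Together with the bias estimate, this proves the upper bound.

#### 3) Absolute constants without smoothness

We use the following result [17]. For a 1-strongly convex function and unbiased subgradients of second moment at most $G^2$, $T$ projected subgradient steps with weighted averaging give expected excess loss at most $2G^2/(T+1)$.

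Run this method on the unit ball, with each client adding noise of variance $8T/(n^2\rho)$ per coordinate. The privacy cost is $\rho/2$, and $G^2\le4+8Td\nu^2$. The excess loss is therefore at most $8/T+16d\nu^2$.

Take $T=\lceil1/\nu\rceil$. Spend the remaining budget on releasing $F_i(\hat w)-F_i^*$, which has sensitivity $4/n$. By (1), the expected error is at most $14\nu+16d\nu^2$. ∎

### B. Proof of Theorem 1: lower bound

Split the clients into equal groups $\mathcal A$ and $\mathcal B$. Let $\mathcal E$ be the worst-case expected error of a given protocol.

#### 1) The term $\nu$

We reduce from private summation and use the posterior-independence argument of [6], [18].

Fix a smooth convex $g:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$, is positive elsewhere, and has its first $s$ derivatives bounded by 1. Give each client $i\in\mathcal A$ an independent uniform bit $B_i$. It holds $k=\lfloor\rho^{-1/2}\rfloor\le n$ losses $B_ig(w_1)$, where $w_1$ is the first coordinate, and its other losses are zero. Every loss in $\mathcal B$ is $-w_1$.

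With $x=2k\sum_iB_i/(Nn)\in[0,1]$,
$$\Gamma=\tfrac14+\tfrac12\min_t\{t^2-t+xg(t)\}.$$
The minimizing $t$ is at least $1/3$, because $g'(t)\le t$ for $t\ge0$. Hence $d\Gamma/dx\ge g(1/3)/2$, and the protocol yields an estimate of $x$ with error $O_s(\mathcal E)$.

Changing $B_i$ moves the transcript law by at most $k(\frac12\sqrt{e^\rho-1}+\delta)\le0.7$ in total variation. Let $B'$ be an independent draw from the posterior of $B$ given $\Pi$. Then $\Pr(B_i\ne B_i')\ge(1-0.7)/2=0.15$.

Let $U\le N/2$ count the disagreements. Given $\Pi$ and their positions, their signs are independent and uniform, by the rectangle property. Khintchine's inequality gives
$$\mathbb E\Big|\sum_i(B_i-B_i')\Big|\ge\mathbb E\sqrt{U/2}\ge\frac{\mathbb EU}{\sqrt N}\ge0.075\sqrt N.$$
Any estimate of $\sum_iB_i$ has at least half this error. Therefore
$$\mathcal E\gtrsim_s\frac k{n\sqrt N}\ge\frac\nu2. \tag{6}$$

#### 2) Key lemma

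Choose absolute constants in this order: $c_1>0$ small, $b\le\min\{c_1/100,10^{-5}\}$ positive, and $c_0$ large. Put $m=Nn/2$, $M=\lceil e^{c_1d}\rceil$, and
$$n'=\min\{n,\lfloor b^2d/\rho\rfloor\},\qquad a^2=\min\Big\{1,\frac{bd}{N\rho n'^2}\Big\}.$$
These choices satisfy
$$a^2N\rho n'^2\le bd,\qquad a^2Nn'\ge\frac1b,\qquad \frac{an'}n=\min\{1,\nu\sqrt{bd}\}. \tag{7}$$
The second relation holds because $Nn'$ is large and $bd/(\rho n')\ge1/b$. For the third, $a=1$ and $n'<n$ would together force $Nn'\le2/b$, which is false for large $c_0$.

The records are generated from the following variables, where all $Z$'s and $W$ are independent standard Gaussian vectors.

- Each client $i\in\mathcal A$ has $n'$ *active* records, determined by $X_{ik}=a\theta+Z_{ik}\in\mathbb R^d$. Its other records are fixed.
- The $k$-th of the $m$ records in $\mathcal B$ is determined by $Y_k=\sqrt{1-\varsigma^2}\,W+\varsigma Z'_k\in(\mathbb R^d)^M$, where $\varsigma=1/100$. Write $Y_k=(Y_{k1},\dots,Y_{kM})$, and let $\pi$ be the law of $Y=(Y_1,\dots,Y_m)$.

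Under the *null law* $P_0$, the vector $\theta\sim\mathcal N(0,I_d)$ is independent of $Y$. Under the *planted law* $P_1$, we set $\theta=Y_{1J}$ for an independent uniform $J\in\{1,\dots,M\}$.

**Lemma 1.** *However each record's loss is determined by its variable $X_{ik}$ or $Y_k$, the transcript laws of a $(2\rho,\delta)$-private protocol under $P_0$ and $P_1$ are within total variation $1/4$.*

We first deduce the theorem. Let $\bar X$ be the mean of all $X_{ik}$, and put $u=\bar X/(a\sqrt d)$ and $y_{kj}=Y_{kj}/\sqrt d$. Under each law, the following event $\mathcal G$ has probability at least $0.99$:

- $\|X_{ik}\|\le2\sqrt d$ for all $i,k$, and $\|u-\theta/\sqrt d\|\le0.05$;
- $u$ and all $y_{kj}$ have norms in $[0.9,1.1]$, and $|\langle y_{kj},y_{kj'}\rangle|\le0.1$ for $j\ne j'$;
- under $P_0$, $|\langle u,y_{kj}\rangle|\le0.1$ for all $k,j$;
- under $P_1$, $\|u-y_{kJ}\|\le0.1$ for all $k$.

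Indeed, by (7) the coordinates of $\bar X/a-\theta$ have variance at most $2b$, and those of $Y_k-Y_1$ have variance at most $2\varsigma^2$. Each of the $O(mM^2)$ conditions therefore fails with probability $e^{-\Omega(d)}$, and a union bound applies.

#### 3) The term $(d\nu^2)^{s/2}$

Choose a smooth convex radial function $h$ that equals $\alpha\|w\|^2/2$ on $\|w\|\le1/2$ and is affine in $\|w\|$ for $\|w\|\ge1$. By scaling, take $\alpha=\alpha(s)\in(0,1/4]$ so that its first $s$ derivatives have norm at most $1/2$.

Choose a smooth radial $\varphi$ that equals 1 on the ball of radius $1/4$ and vanishes outside radius $1/2$. Take $\alpha'=\alpha'(s)>0$ so that the first $s$ derivatives of $\alpha'\varphi$ have norm at most $\alpha$. With fixed radial profiles, none of these operator-norm bounds depends on $d$.

Put $r=an'/(20n)\le1/20$. Give the active records of $\mathcal A$ and the records of $\mathcal B$ the respective losses
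$$h(w)-\frac{1+\alpha}{10\sqrt d}\langle X_{ik},w\rangle,\qquad h(w)+\alpha'r^s\sum_{j=1}^M\varphi(w/r-y_{kj}).$$
An inactive record receives $h$. So does any record whose own variable violates the norm or pairwise inner-product conditions above.

Within a record, the centers $y_{kj}$ are more than 1 apart, so the bumps have disjoint supports. These supports avoid the origin and lie where $\nabla^2h=\alpha I$. The first $s$ derivatives of each bump are bounded by $\alpha$. All losses therefore satisfy Assumptions 1 and 2 with $\kappa=1$.

On $\mathcal G$, the objective without the bumps is minimized at $ru$. Near that point, each sum $\sum_j\varphi(w/r-y_{kj})$ is identically 0 under $P_0$ and identically 1 under $P_1$. By convexity $w^*=ru$, and under $P_\iota$,
$$F^*=-\frac{1+\alpha}2r^2\|u\|^2+\iota\,\frac{\alpha'r^s}2,\qquad\iota\in\{0,1\}. \tag{8}$$
The first term on the right has the same distribution under both laws. Its standard deviation is at most $2r^2/\sqrt d\le\nu$.

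Append a round in which each client releases $F_i^*+\mathcal N(0,4/(n^2\rho))$. The resulting protocol is $(2\rho,\delta)$-private and estimates $F^*$ with error at most $\mathcal E+2\nu$. Subtract the known mean of the first term in (8), and compare the result with $\alpha'r^s/4$.

By Markov's inequality, this test errs under either law with probability at most
$$0.01+\frac{4(\mathcal E+3\nu)}{\alpha'r^s}.$$
By Lemma 1, its two error probabilities sum to at least $3/4$. Thus $\mathcal E+3\nu\ge\alpha'r^s/12$. Combining this with (6) and (7) proves the lower bound. ∎

#### 4) Proof of Lemma 1

We need one information bound for each group. Both concern $P_0$. For a $(2\rho,\delta)$-private protocol, (2) holds with $e^{2\rho}-1\le7\rho$ in place of $e^\rho-1$.

Let $\Lambda(X,t)$ be the Gaussian density of $X$ given $\theta=t$, divided by its marginal density. Define
$$L_x(t)=\mathbb E_0[\Lambda(X,t)\mid\Pi=x].$$
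This is a smooth version of the posterior density of $\theta$ relative to $\mathcal N(0,I_d)$.

**Lemma 2.** *Under $P_0$, the mutual information satisfies $I(\theta;\Pi)\le2bd$.*

*Proof.* Condition on $\theta$. Put $v_i(\Pi)=\mathbb E[\sum_kZ_{ik}\mid\Pi]$ and
$$\mathcal I_i=\mathbb E\|v_i\|^2=\sum_k\mathbb E\langle v_i(\Pi),Z_{ik}\rangle .$$
Fix $k$, and let $\Pi'$ be the transcript after $Z_{ik}$ is replaced by an independent copy. Then $\langle v_i(\Pi'),Z_{ik}\rangle$ is symmetric, with second moment $\mathcal I_i$. For $G=\langle v_i(\Pi),Z_{ik}\rangle$, Jensen and Cauchy–Schwarz give $\mathbb EG^4\lesssim n'^2d^4$.

Condition on both datasets, apply (2) to the inner product clipped to $[-z,z]$, and average. This gives
$$\mathbb EG\le\sqrt{7\rho\mathcal I_i}+2z\delta+\mathbb EG^4/z^3.$$
Take $z=d\sqrt{n'}\,\delta^{-1/4}$, or let $z\to\infty$ if $\delta=0$. Summing over $k$ and solving for $\mathcal I_i$ yields
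$$\mathcal I_i\le7\rho n'^2+O(n'^{3/2}d\delta^{3/4}).$$

Reveal the messages one at a time, treating $\mathcal B$ as a single party. By the rectangle property, the centered martingales ending at $v_i$ and $v_j$ never move at the same step when $i\ne j$. Hence $\mathbb E\langle v_i,v_j\rangle=0$.

Differentiating $\Lambda$ gives $\nabla\log L_\Pi(\theta)=a\sum_iv_i$. The Gaussian logarithmic Sobolev inequality [19] bounds the relative entropy of each posterior by half its relative Fisher information. Therefore
$$I(\theta;\Pi)\le\frac{a^2}2\sum_{i\in\mathcal A}\mathbb E\mathcal I_i\le\frac74bd+O(c_0^{-3/4}d)\le2bd. \qquad∎$$

**Lemma 3.** *Put $\beta=(80m)^{-2}$ and $H=4m^4\varsigma^{-2}\log(1/\beta)$. If a measurable family of sets satisfies $\pi(E_x)<e^{-H}$ for every transcript $x$, then $P_0(Y\in E_\Pi)\le0.1$.*

*Proof.* A *$k$-fiber* is obtained by fixing all records except $Y_k$, and carries the conditional law of $Y_k$. Call a set *thick* if, for each of its points and each $k$, it has measure at least $\beta$ in the $k$-fiber through that point.

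*Step 1: a nonempty thick set $E$ has $\pi(E)\ge e^{-H}$.* Obtain $Y'$ from $Y$ by resampling the $m$ records in turn from their conditional laws. From any point of $E$, this sweep stays in $E$ with probability at least $\beta^m$. Its output has a density, so $\pi(E)>0$. Moreover, for $Y\sim\pi$,
$$\Pr(Y\in E,\ Y'\in E)\ge\beta^m\pi(E). \tag{9}$$

The pair $(Y,Y')$ is jointly Gaussian with both marginals $\pi$. We bound its largest canonical correlation $\varrho$. The $Md$ scalar coordinates evolve independently, so it suffices to treat scalar records.

Let $f=\sum_kz_kY_k$, and let $Q_k$ be conditional expectation given $Y_{-k}$. In $L^2(\pi)$,
$$\|f\|^2\le m\sum_kz_k^2,\qquad\|f-Q_kf\|^2\ge\varsigma^2z_k^2 .$$
The function $\mathbb E[f(Y')\mid Y]$ results from applying each orthogonal projection $Q_k$ once. Let $f=f_0,f_1,\dots,f_m$ be the successive images, and put
$$\Delta=\|f\|^2-\|f_m\|^2=\sum_j\|f_j-f_{j-1}\|^2 .$$
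Then $\|f-f_j\|^2\le m\Delta$ for all $j$. For each $k$, some $f_j$ lies in the range of $Q_k$, so $\varsigma^2z_k^2\le m\Delta$. It follows that $\|f\|^2\le m^3\Delta/\varsigma^2$, and hence $\varrho^2\le1-\varsigma^2/m^3$.

Gaussian hypercontractivity [20] states that $\mathbb E[g_1(Y)g_2(Y')]\le\|g_1\|_{1+\varrho}\|g_2\|_{1+\varrho}$. It bounds the left side of (9) by $\pi(E)^{2/(1+\varrho)}$. Thus
$$\pi(E)\ge\beta^{m(1+\varrho)/(1-\varrho)}\ge\beta^{4m^4/\varsigma^2}=e^{-H}.$$

*Step 2: decomposition of $E_x$.* Cycle through $k=1,\dots,m$ indefinitely. At a $k$-step, delete the current set's intersection with every $k$-fiber in which it has measure below $\beta$. The limit set is thick by continuity of measure, so it is empty by Step 1.

Let $E_x^k$ be the set of points deleted at $k$-steps. These sets cover $E_x$ and are jointly measurable in $x$ and the point. Each has measure below $\beta$ in every $k$-fiber, because the first such deletion empties the fiber.

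*Step 3: privacy.* Let $\Pi'$ be the transcript after $Y_k$ is resampled given $Y_{-k}$. It is conditionally independent of the original $Y_k$, so $P_0(Y\in E^k_{\Pi'})\le\beta$. Applying (2) conditionally on both datasets and averaging gives
$$P_0(Y\in E_\Pi^k)\le\beta+\sqrt{7\beta}+\delta .$$
The sum over $k$ is at most $4m\sqrt\beta+m\delta\le0.1$. ∎

*Completion of the proof of Lemma 1.* The likelihood ratio of $P_1$ to $P_0$ on $(X,Y,\Pi)$ is $M^{-1}\sum_j\Lambda(X,Y_{1j})$. Under $P_0$, the variables $X$ and $Y$ are independent given $\Pi$. The likelihood ratio on $(Y,\Pi)$ is therefore $M^{-1}\sum_jL_\Pi(Y_{1j})$.

With $K=M^{1/4}$, this ratio is at least $\Psi_\Pi(Y)$, where
$$\Psi_x(Y)=\frac1M\sum_j\min\{L_x(Y_{1j}),K\}.$$
Let $p(x)=\mathbb E_\pi\Psi_x\le1$. The negative part of $\log L_\Pi(\theta)$ has mean at most 1. Markov's inequality and Lemma 2 thus give
$$\mathbb E_0[1-p(\Pi)]\le P_0(L_\Pi(\theta)>K)\le\frac{2bd+1}{\log K}\le0.1 .$$

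For fixed $x$, $\Psi_x$ is an average of $M$ independent variables in $[0,K]$. By Hoeffding's inequality,
$$\pi\big(\Psi_x<p(x)-0.05\big)\le e^{-\sqrt M/200}<e^{-H}.$$
The last inequality uses $M\ge(Nn)^{c_0c_1}$ and $H=O(m^4\log m)$.

Lemma 3 now gives $P_0(\Psi_\Pi<p(\Pi)-0.05)\le0.1$. The total variation distance is consequently at most
$$\mathbb E_0(1-\Psi_\Pi)_+\le0.1+0.05+0.1=\tfrac14. \qquad∎$$

#### 5) The training benchmark

Letting $T$ grow in Appendix A.3 gives training error $O(d\nu^2)$. For the converse, use $P_0$ with active losses $-\langle X_{ik},w\rangle/(2\sqrt d)$ when $\|X_{ik}\|\le2\sqrt d$, and all other losses zero. On $\mathcal G$ we have $w^*=5ru$.

A model within $r/2$ of $w^*$ then locates $\theta$ within $0.2\sqrt d$. Every ball of that radius has standard Gaussian measure at most $e^{-d}$. By Fano's inequality and Lemma 2, such localization has probability at most $2b+1/d$. Strong convexity gives expected excess loss $\Omega(r^2)=\Omega(\min\{1,d\nu^2\})$. These losses belong to every class in Table II.

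### C. Proof of Theorem 2

#### 1) Part (a)

Each $F_i(w)-F_i^*$ lies between $\frac12\|w-w_i^*\|^2$ and $\frac{1+\kappa}2\|w-w_i^*\|^2$. Averaging and minimizing over $w$ gives the bracket.

Let $k=\lceil\nu^{-2}\rceil$ and $\sigma^2=32/(n^2\rho)$. Draw a public $k\times d$ matrix $A$ with independent $\mathcal N(0,1/k)$ entries. Privacy here uses that $A$ is drawn as prescribed, independently of the data. Client $i$ sends
$$(Aw_i^*,\ \|w_i^*\|^2)+\mathcal N(0,\sigma^2I_{k+1}).$$

The last coordinate has sensitivity $4/n$ and costs $\rho/2$. If a replacement moves $w_i^*$ by $z$, then $\|z\|\le2/n$. The matrix and the first $k$ coordinates together cost
$$\log\mathbb E_Ae^{\|Az\|^2/\sigma^2}\le-\frac k2\log\Big(1-\frac\rho{4k}\Big)\le\frac\rho2 .$$

Let $(\bar y,\bar v)$ be the average message, and output $\hat V=\frac12(\bar v-\|\bar y\|^2+32k\nu^2)$. Since
$$\bar y\sim\mathcal N\big(0,(\|\bar w\|^2/k+32\nu^2)I_k\big),$$
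the estimate is unbiased. Its standard deviation is $O(\nu+k^{-1/2}+\sqrt k\,\nu^2)=O(\nu)$.

#### 2) Part (b)

Use the laws of Appendix B.2. By (7), now $a=1$ and $n'=n$. Put $u_i=\sum_kX_{ik}/(n\sqrt d)$, and add to $\mathcal G$ the conditions $\|u_i-u\|\le2/\sqrt n$. The same union bound keeps its probability at least $0.99$.

Let $\mathrm{hub}(z)$ equal $\kappa z^2/2$ for $0\le z\le1/\kappa$ and $z-1/(2\kappa)$ beyond. For a closed convex set $C$, the function $\mathrm{hub}(\mathrm{dist}(w,C))$ is the Moreau envelope of the distance. It is convex and 1-Lipschitz, with $\kappa$-Lipschitz gradient.

Put $t=1/(4\kappa)$, and let $C_k$ be the closed $0.1$-neighborhood of $\mathrm{conv}\{0,y_{k1},\dots,y_{kM}\}$. Up to additive constants, give the two groups the losses
$$\mathrm{hub}\big(\|w-tX_{ik}/\sqrt d\|\big),\qquad\mathrm{hub}\big(\mathrm{dist}(w,tC_k)\big).$$
Clients in $\mathcal B$ have $F_i^*=0$. On $\mathcal G$, for $i\in\mathcal A$ and $\|w\|\le2t$,
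$$F_i(w)-F_i^*=\frac{1+\kappa}2\Big\|w-\frac{\kappa t}{1+\kappa}u_i\Big\|^2 .$$

*Planted law.* Evaluate (1) at $w=tu$, which lies in every $tC_k$. Each client in $\mathcal B$ contributes at most $t^2$. Each client in $\mathcal A$ contributes at most
$$\frac{t^2\|u\|^2}{1+\kappa}+\frac{4(1+\kappa)t^2}n\le9t^2 .$$
Hence $\Gamma\le5t^2\le\kappa^{-2}$.

*Null law.* Let $w_{\mathcal A}=\kappa tu/(1+\kappa)$ and $e=u/\|u\|$. Then $\langle e,w_{\mathcal A}\rangle\ge0.45t$, whereas $\langle e,y\rangle\le0.22t$ for every $y\in tC_k$.

If $\|w-w_{\mathcal A}\|\le0.1t$, every client in $\mathcal B$ has excess loss at least $\kappa t^2/200$. Otherwise the average excess loss in $\mathcal A$ is at least this large. This follows from the quadratic formula on the sphere of radius $0.1t$ about $w_{\mathcal A}$, and from convexity outside it. Thus $\Gamma\ge\kappa t^2/400=1/(6400\kappa)$.

A protocol with success probability $2/3$ would test $P_0$ against $P_1$ with total error at most $2/3+0.02<3/4$. This contradicts Lemma 1. ∎

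### D. Proof of Theorem 3

The instances behind (6) are generalized linear, which gives the lower bound.

For the upper bound, write $\operatorname{avg}$ for the average over all records. To each record associate $g(z)=\phi(z)-z\phi'(z)/2$ on $[-1,1]$, extended by constants outside. Then $|g|\le3/2$ and $g$ is $\kappa$-Lipschitz. Stationarity gives $w^*=-\operatorname{avg}\phi'(\langle x,w^*\rangle)x$. Taking the inner product with $w^*$ yields
$$F^*=\operatorname{avg}\,g(\langle x,w^*\rangle). \tag{10}$$

Run step 2 of Algorithm 1 from $w_0=0$, with $s=2$ and only $k=1$, whatever the value of $d$. Each client then releases the local average of $g(\langle x,w_T\rangle)$, minus $F_i^*$. This has sensitivity at most $5/n$. Gaussian noise at cost $\rho/2$ contributes $O(\nu)$ to the error of the averaged reports.

By (10), it remains to show that $\mathbb E|\langle x,w_T-w^*\rangle|\lesssim_\kappa\nu$ for every record. In the notation of Appendix A, set $e_0=0$, $e_t=qe_{t-1}+\xi_t$ and $z_t=w_t-e_t$. For every fixed $\|x\|\le1$,
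$$\mathbb E|\langle x,e_t\rangle|\le\sum_{j\le t}q^{t-j}\sigma_j\lesssim_\kappa\sigma_t .$$
The form of the losses and $\eta\kappa\le1$ give
$$\|z_t-\Phi(z_{t-1})\|\le\operatorname{avg}|\langle x,e_{t-1}\rangle| .$$
Since $\Phi$ is a $q$-contraction fixing $w^*$,
$$\mathbb E\|z_T-w^*\|\lesssim_\kappa q^T+\sum_tq^{T-t}\sigma_t\lesssim_\kappa\nu .$$
Adding the bound for $\langle x,e_T\rangle$ completes the proof. ∎
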